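# Extra Column Clusters Slow Down Estimation: Minimax Rates for Stochastic Co-Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Link prediction on directed graphs often starts from a stochastic co-block model with $K^y$ row clusters and $K^z\ge K^y$ column clusters. Chen, Guo and Ma state that, for $N$ nodes and edge density $\rho$, its block probabilities can be estimated at rate $\sqrt{\rho\log N}/N$. We determine when such a rate is possible and what replaces it otherwise. We assume fixed numbers of clusters of comparable size, no degree correction, a well-conditioned block matrix, and $N\rho\ge C\log N$. We find the minimax rate as a joint function of the gap between columns and the relative imbalance $\eta\le 1/(4K^z)$ of the column cluster sizes. Let $k=K^z-K^y+1$. With no gap, the rate is
$$\sqrt{\rho/N}\,\max_{1\le m\le k}\eta^{1/m}(\eta\sqrt N)^{-1/(2k-m)},$$
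and all $k$ terms occur as distinct phases. One estimator attains the rate without knowing the gap or the imbalance. The same rate is the optimal length of a confidence set for an edge probability. When $K^y<K^z$, we also show that the gap condition of Chen, Guo and Ma, with a small constant, allows only the rate $\sqrt{\rho/N}\,N^{-1/(4k-2)}$.

## 1 Introduction

In citation graphs and knowledge graphs, a node can play one role as a sender and another as a receiver. The stochastic co-block model (ScBM) of Rohe et al. (2016) describes this through two partitions and a rectangular block probability matrix $B$. Chen, Guo & Ma (henceforth CGM) feed a fitted block model to a topological neural network for link prediction. They support the method with an entrywise error bound and a central limit theorem. Up to a logarithm, these say that $B$ can be estimated as accurately as if both partitions were known, at rate $\sqrt\rho/N$.

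Rectangular models have a difficulty that square ones do not. A well-conditioned square matrix has well-separated columns. A well-conditioned $K^y\times K^z$ matrix can have $k=K^z-K^y+1$ nearly equal columns. CGM therefore add a gap condition (their Assumption 5.5) to their condition on cluster sizes (their Assumption 5.1). We ask how much accuracy conditions of these two kinds can buy. Our contributions, under the assumptions of Section 4, are as follows.

- We prove matching upper and lower bounds for estimating $B$, jointly in the column gap and the imbalance of cluster sizes. The estimator adapts to both at no cost in rate. The bounds also give the optimal length of confidence sets for edge probabilities.

- We show that, for $k\ge2$, the rate $\sqrt\rho/N$ is attainable exactly when the column gap is at least of order $\sqrt{\rho/N}$. With no gap, the rate passes through $k$ polynomial phases as the cluster sizes become equal. The intermediate phases come from configurations with two scales, in which $m$ columns nearly coincide and $k-m$ more distant columns conceal their movement.

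- We show that unequal cluster sizes alone can satisfy the gap condition of CGM. Consequently, for $K^y<K^z$, no estimator has their stated ScBM guarantees. We find the optimal rate under that condition.

## 2 Related Work

**Block Probability Estimation.** Bickel et al. (2013) and Tang et al. (2022) prove asymptotic normality at rate $\sqrt\rho/N$ for fixed, distinguishable blocks. Gao et al. (2015) give minimax rates for the edge probability matrix in Frobenius norm. Qing (2026) studies exact recovery in rectangular ScBMs. The closest network result is that of Castillo & Orbanz (2022). They show that uniform estimation in dense undirected models slows from $1/N$ to $1/\sqrt N$ as two blocks merge. Their block matrix becomes singular. Ours stays well conditioned, and the rates lie between these two.

**Finite Mixtures.** Given the row partition, the columns of the adjacency matrix resemble a sample from a finite mixture. For $k$ atoms with free weights, the optimal rate is $n^{-1/(4k-2)}$ (Heinrich & Kahn, 2018; Wu & Yang, 2020). For exactly equal weights it is $n^{-1/(2k)}$ (Hundrieser et al., 2025). The last two papers also quantify the benefit of separation, as do Batenkov et al. (2021) in super-resolution. The two extreme exponents in our formula are therefore known from mixtures. To our knowledge, the phases between them, the joint dependence on gap and imbalance, and the network results are new.

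We borrow moment matching from these works, and the use of symmetric polynomials from Hundrieser et al. (2025). The reduction to one dimension follows Doss et al. (2023). Han & Niles-Weed (2024) compare permuted and independent labels in general, whereas an elementary special case suffices here.

## 3 Stochastic Co-Block Models and the Most Balanced Fit

### 3.1 Model

Write $K=K^z$ and $k=K-K^y+1$. Node $i$ has a row label $g_i^y\in\{1,\dots,K^y\}$ and a column label $g_i^z\in\{1,\dots,K\}$, both deterministic and unknown. The cluster sizes are $N_q^y$ and $N_l^z$. We observe independent $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i\ne j$, where $P_{ij}=B_{g_i^yg_j^z}$, and we set $A_{ii}=0$. To simplify rounding, $K$ divides $N$.

The noise level of a column average is $s=\sqrt{\rho/N}$. In this unit we encode the columns of $B$ by the measure
$$\mu=\sum_{l=1}^K w_l\,\delta_{B_{\cdot l}/s},\qquad w_l=KN_l^z/N .$$
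The loss $\mathcal L(\hat B,B)$ is $\max_l\|\hat B_{\cdot l}-B_{\cdot l}\|_2$, minimized over row and column permutations of $\hat B$. The weaker loss $\mathcal L_{\rm set}\le\mathcal L$ is the Hausdorff distance between the two sets of columns, minimized over row permutations.

### 3.2 Estimator

The estimator uses $K^y$, $K$, $\rho$, the constant $\kappa$ of Section 4, and a level $\alpha\in(0,1)$. It returns zero if a step cannot be carried out.

**Row Clustering.** This step is a low-rank projection in the spirit of McSherry (2001). For $i\ne i'$, set rows $i$ and $i'$ of $A$ to zero, take a best rank-$K^y$ approximation, and clip its entries to $[0,\rho]$. Call the result $\tilde P^{ii'}$. Put $i$ and $i'$ in the same cluster when
$$\max_u|\langle A_{i\cdot}-A_{i'\cdot},\tilde P^{ii'}_{u\cdot}\rangle|\le\kappa^3N\rho^2/4. \tag{1}$$
Both true and estimated row clusters are numbered in order of their smallest node.

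**Localized Moments.** Set $J=8K^2+2K$, $T=2K+J$, $n_0=\lfloor(\kappa N-1)/T\rfloor$ and $V=(2KT/\kappa)^{1/2}$. For each column $j$, choose by a fixed rule $T$ disjoint subsets of size $n_0$ in every row cluster, all avoiding $j$. Let the $q$th coordinate of $X_j^{(u)}\in\mathbb R^{K^y}$ be $(sn_0)^{-1}\sum_iA_{ij}$, summed over the $u$th subset of cluster $q$.

For $o\in\mathbb Z^{K^y}$, $1\le p\le2K$, and a list of coordinates $\mathbf q=(q_1,\dots,q_\ell)$ with $0\le\ell\le J$, define
$$\hat\psi_{o,p,\mathbf q}=\frac KN\sum_{j=1}^N\prod_{u=1}^p\mathbf 1\{\|X_j^{(u)}-o\|\le3K+2V\}\prod_{u=1}^{\ell}(X_j^{(2K+u)}-o)_{q_u}.$$
Suppose the true row clusters are used. Then $X_j^{(1)},\dots,X_j^{(T)}$ are i.i.d., and their law is determined by their mean $a=B_{\cdot g_j^z}/s$. Let $\chi_o(a)$ be the probability of the event in the indicator. The mean of $\hat\psi_{o,p,\mathbf q}$ is
$$\psi_{o,p,\mathbf q}(\mu)=\int\chi_o(a)^p\prod_{u=1}^\ell(a-o)_{q_u}\,d\mu(a).$$

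**Most Balanced Fit.** Consider the measures $\nu=\sum_{l\le K}v_l\delta_{B'_{\cdot l}/s}$ such that $B'$ satisfies Assumption 4.2, $v_l\in[\kappa K,K]$, and
$$\|\hat\psi-\psi(\nu)\|_\infty\le C_\alpha N^{-1/2}, \tag{2}$$
with $C_\alpha$ from Lemma 4.4. The corresponding pairs $(v,B')$ form a compact set. Choose one that minimizes $\max_l|v_l-1|$, and let $\hat B$ be its matrix.

## 4 Theoretical Guarantees

Fix $K^y\le K$ and $0<\kappa\le1/(16K)$. Throughout,
$$C_0\log N/N\le\rho\le1,\qquad0\le\eta\le1/(4K),\qquad0\le\gamma\le\kappa\sqrt{N\rho},$$
where $C_0=C_0(K,\kappa)$ is large. All results hold for sufficiently large $N$. Neither the constants nor the threshold on $N$ depend on $\rho$, $\eta$ or $\gamma$.

**Assumption 4.1.** *For all $q$ and $l$, $N_q^y\ge\kappa N$ and $|KN_l^z/N-1|\le\eta$.*

**Assumption 4.2.** *The entries of $B$ lie in $[\kappa\rho,\rho]$, and its $K^y$th singular value is at least $\kappa\rho$.*

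**Assumption 4.3.** *For $l\ne l'$, $\|B_{\cdot l}-B_{\cdot l'}\|_2\ge\gamma s$.*

Let $\mathcal M(\eta,\gamma)$ be the class of these models. Assumption 4.1 quantifies CGM's Assumption 5.1. Assumption 4.2 corresponds, up to constants, to their Assumptions 5.2 and 5.3. Their Assumption 5.2 prints the rank as $K^z$. We read it as $K^y$, since they introduce Assumption 5.5 to handle the lack of full column rank.

For $0<r\le1$ and $1\le m\le k$, put
$$h=1\wedge(r\vee\gamma),\qquad\tau_m=rh^{m-1},\qquad D_m=1\wedge\big(h\vee(\tau_m/\eta)^{1/m}\big),$$
with $D_m=1$ if $\eta=0$. Define
$$\Phi(r)=\min_{1\le m\le k}\tau_mD_m^{2(k-m)}. \tag{3}$$
The ratio $\Phi(r)/r$ is continuous and nondecreasing, and
$$rh^{2k-2}\le\Phi(r)\le rh^{k-1}. \tag{4}$$
Hence there is a unique $r_N$ with $\Phi(r_N)=N^{-1/2}$. The rate is
$$R_N=r_N\sqrt{\rho/N}.$$

**Lemma 4.4** (Rows and moments). *Suppose Assumption 4.2 holds and every row and column cluster has at least $\kappa N$ nodes. There is a constant $C_\alpha$ such that, with probability at least $1-\alpha$, rule (1) recovers the row clusters and $\nu=\mu$ satisfies (2).*

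**Theorem 4.5** (Adaptive error bound). *For every model in $\mathcal M(\eta,\gamma)$,*
$$\mathbb P\{\mathcal L(\hat B,B)\le CR_N\}\ge1-\alpha,$$
*where $C=C(K,\kappa,\alpha)$. On this event, the set $\bigcup_{q,l}[\hat B_{ql}-CR_N,\hat B_{ql}+CR_N]$ contains every $P_{ij}$.*

**Theorem 4.6** (Lower bound). *There is $c=c(K,\kappa)>0$ with the following properties.*

*(i) Fix $i\ne j$. If a random set $I$ contains $P_{ij}$ with probability at least $3/4$ under every model in $\mathcal M(\eta,\gamma)$, then its Lebesgue measure satisfies $\sup_{\mathcal M(\eta,\gamma)}\mathbb E|I|\ge cR_N$.*

*(ii) Every estimator $\tilde B$ satisfies $\sup_{\mathcal M(\eta,\gamma)}\mathbb P\{\mathcal L_{\rm set}(\tilde B,B)>cR_N\}\ge1/4$.*

We call a rate *minimax* when it admits upper and lower bounds in probability of these forms.

**Remark 1.** The estimator uses neither $\eta$ nor $\gamma$, although the radius of the confidence set does. By (4), for $k\ge2$ we have $R_N\asymp\sqrt\rho/N$ exactly when $\gamma$ is bounded away from zero. For $\gamma\le1$,
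$$r_N\asymp\begin{cases}N^{-1/(2k)}\wedge N^{-1/2}\gamma^{-(k-1)},&\eta=0,\\ N^{-1/(4k-2)}\wedge N^{-1/2}\gamma^{-(2k-2)},&\eta\asymp1.\end{cases}$$

**Corollary 4.7** ($k$ phases). *If $\gamma=0$ and $\eta>0$, then*
$$r_N=\max_{1\le m\le k}\eta^{1/m}(\eta\sqrt N)^{-1/(2k-m)}.$$
*For $\eta\asymp N^{-\beta}$, the minimax rate is therefore $\sqrt{\rho/N}\,N^{-e(\beta)}$, where*
$$e(\beta)=\min_{1\le m\le k}\Big\{\frac\beta m+\frac{1/2-\beta}{2k-m}\Big\}.$$
*The minimizer changes from $m$ to $m+1$ at*
$$\beta_m=\frac{m(m+1)}{2\{m(m+1)+(2k-m)(2k-m-1)\}},\qquad0<\beta_1<\dots<\beta_{k-1}=\frac{k-1}{4k}.$$

Table 1: The phases with two extra column clusters ($k=3$) and no gap.

| Range of $\beta$ | $[0,1/22]$ | $[1/22,1/6]$ | $[1/6,\infty)$ |
|---|---|---|---|
| $e(\beta)$ | $1/10+4\beta/5$ | $1/8+\beta/4$ | $1/6$ |

We now turn to CGM's gap condition. For an ScBM it reads
$$\min_{l\ne l'}\|H_{\cdot l}-H_{\cdot l'}\|_2\ge\xi,\qquad H_{ql}=\frac{\sqrt{N_q^yN_l^z}\,B_{ql}}{\big(\sum_{l'}B_{ql'}N^z_{l'}\big)^{1/2}\big(\sum_{q'}B_{q'l}N^y_{q'}\big)^{1/2}}. \tag{5}$$

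**Theorem 4.8** (Rates under CGM's gap condition). *Let $K^y<K$, and fix $\kappa K\le c'<1<C'$. Consider the ScBMs satisfying Assumption 4.2, $N_q^y\ge\kappa N$, $c'\le KN_l^z/N\le C'$, and (5), where $\xi>0$ is a sufficiently small constant. Over this class:*

*(i) The minimax rate for $B$ under $\mathcal L_{\rm set}$ is $\sqrt{\rho/N}\,N^{-1/(4k-2)}$.*

*(ii) The minimax rate for a fixed entry $P_{ij}$, $i\ne j$, is $\sqrt{\rho/N}$.*

*(iii) Every estimator of the column partition errs with probability at least $1/4$ at some model.*

**Remark 2.** Thus, for any estimator, each of CGM's displays (7), (8), (10) and (12) fails along some sequence of ScBMs satisfying their assumptions with $K^y<K^z$. The cause is the factor $\sqrt{N_l^z}$ in (5): equal columns of $B$ give different columns of $H$ when the cluster sizes differ. This argument does not affect square models.

## 5 Conclusion

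In a well-conditioned ScBM, the minimax rate for the block probabilities depends on the excess $K^z-K^y$, the column gap, and the imbalance of cluster sizes, through formula (3). The lower bounds also apply to degree-corrected classes that contain these models. The upper bounds are proved only without degree correction and for fixed numbers of clusters. The last step of the estimator is a nonconvex problem of fixed dimension, and we have not studied its numerical solution.

## A Moments of Nearly Uniform Measures

The first lemma shows that moments detect a displacement $r$ at level $\Phi(r)$. The second constructs configurations for which this is sharp.

**Lemma A.1** (Moment comparison). *Let $n\le k$ and $L\ge1$. Let $\sigma=\sum_{i\le n}(w_i\delta_{a_i}-v_i\delta_{b_i})$ have atoms in $[-L,L]$. Suppose $|w_i-1|,|v_i-1|\le\eta\le1/(4k)$ and $|a_i-a_{i'}|\ge\gamma$ for $i\ne i'$. If $r=\min_\pi\max_i|a_i-b_{\pi(i)}|>0$, then*
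$$\Delta:=\max_{0\le\ell\le2k}\Big|\int x^\ell d\sigma\Big|\ge c(k,L)\,\Phi(r\wedge1).$$

*Proof.* Implicit constants depend only on $k$ and $L$. The quantities $h,\tau_m,D_m$ are evaluated at $r\wedge1$. Label the atoms so that $|a_i-b_i|\le r$.

*Step 1: a contour.* Sort all $2n$ atoms, and split them into runs at every gap longer than $r/(4k)$. Each run has diameter less than $r/2$. Some run contains unequal numbers of $a$'s and $b$'s, since otherwise matching within runs would contradict the definition of $r$.

Let $x_-$ and $x_+$ be the ends of this run. Let $\Gamma\subset\mathbb C$ be the circle with diameter $[x_--r/(8k),\,x_++r/(8k)]$. It encloses exactly this run, has diameter at most $r$, and stays at distance at least $r/(8k)$ from every atom. Translate its center to $0$, which changes $\Delta$ by at most a constant factor.

Order the pairs so that $d_i=r\vee|a_i|$ is nondecreasing. Then
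$$|b_i|\le2d_i,\qquad d_i\ge h/2\ \ (i\ge2),\qquad|z-a_i|\asymp|z-b_i|\asymp d_i\ \ (z\in\Gamma). \tag{6}$$
The middle inequality holds because $|a_1|\vee|a_2|\ge\gamma/2$.

Put $\Pi_m=d_1\cdots d_m$ and $\theta_m=\Pi_m/d_m^m$. For a large constant $C_1$, call $m$ a *break* if $m=n$ or $d_{m+1}\ge C_1d_m$. We claim that
$$\Delta\gtrsim\Pi_m\prod_{i>m}d_i^2 \tag{7}$$
for $m=1$, and for every break $m$ with $\theta_m\ge C_1\eta$.

*Step 2: the case $m=1$.* Let $S(z)=\int(z-x)^{-1}d\sigma(x)$. The mass of $\sigma$ inside $\Gamma$ has absolute value at least $1-2n\eta\ge1/2$. By the residue theorem, $|S(z)|\gtrsim1/r$ at some $z\in\Gamma$.

Let $W(x)=\prod_i(x-a_i)(x-b_i)$. The polynomial $x\mapsto(W(z)-W(x))/(z-x)$ has bounded coefficients and degree less than $2k$. Its integral against $\sigma$ is $W(z)S(z)$. Hence $\Delta\gtrsim r^{-1}\prod_id_i^2$, which gives (7) because $d_1\ge r$.

*Step 3: a break with $\theta_m\ge C_1\eta$.* Define
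$$p(x)=\prod_{i\le m}(x-a_i/d_m),\quad q(x)=\prod_{i\le m}(x-b_i/d_m),\quad M_\ell=\sum_{i\le m}\big\{(a_i/d_m)^\ell-(b_i/d_m)^\ell\big\},$$
and $M=\max_{1\le\ell\le m}|M_\ell|$. For $i>m$ we have $|a_i|=d_i$ and $|b_i|\ge d_i/2$, so these atoms lie outside $\Gamma$. Thus $p$ and $q$ have different numbers of zeros inside $\Gamma/d_m$. By Rouché's theorem and (6), some $z\in\Gamma$ satisfies
$$|p(z/d_m)-q(z/d_m)|\ge|p(z/d_m)|\gtrsim\theta_m.$$
By Newton's identities, the coefficients of a monic polynomial of degree $m$, and all power sums of its roots, are polynomials in the first $m$ power sums. The roots here lie in $[-2,2]$. Therefore
$$M\gtrsim\theta_m,\qquad|M_\ell|\lesssim M\quad(\ell\le2k),$$
with constants independent of $C_1$.

Choose $1\le\ell\le m$ with $|M_\ell|=M$, and set
$$f(x)=(x/d_m)^\ell\prod_{i>m}(1-x/a_i)(1-x/b_i).$$
This polynomial has degree at most $2k$. It vanishes at the atoms with $i>m$ and is bounded at the others. It equals $(x/d_m)^\ell$ plus higher powers of $x/d_m$ with coefficients $O(1/C_1)$. Since $\eta\le\theta_m/C_1\lesssim M/C_1$,
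$$\Big|\int f\,d\sigma\Big|\ge M-CM/C_1-C\eta\ge M/2$$
for large $C_1$. The polynomial $d_m^m(\prod_{i>m}a_ib_i)f$ has bounded coefficients in $x$. Integrating it gives (7).

*Step 4: choice of $m$.* Take the largest break with $\theta_m\ge C_1\eta$, or $m=1$ if there is none. Then (7) holds, and $\Pi_m\gtrsim\tau_m$ by (6).

If $m<n$, let $m'$ be the first break after $m$, so that $\theta_{m'}<C_1\eta$. We have $\theta_{i+1}=\theta_i(d_i/d_{i+1})^i$, and no break lies strictly between $m$ and $m'$. Hence
$$\Pi_m/d_{m+1}^m=\theta_{m+1}\lesssim\theta_{m'}\lesssim\eta .$$
Together with (6), this gives $d_i\gtrsim D_m$ for all $i>m$. As $D_m\le1$ and $n\le k$, in all cases (7) yields $\Delta\gtrsim\tau_mD_m^{2(k-m)}\ge\Phi(r\wedge1)$. $\square$

**Lemma A.2** (Two-scale construction). *Fix positive $w_1,\dots,w_k$ with sum $k$. There are $\varepsilon\in(0,1)$ and $C$ with the following property. For $1\le m\le k$ and $0<h\le\varepsilon D$, there are measures $\mu_t=\sum_lw_l(t)\delta_{x_l(t)}$, with weights and atoms continuous in $t\in[0,\varepsilon]$, such that $w_l(0)=w_l$, $x_1(0)=0$, and:*

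*(a) $|x_l(t)|\le CD$, and $|x_l(t)-x_{l'}(t)|\ge h$ for $l\ne l'$.*

*(b) $w_l(t)\ge w_l/2$ and $|w_l(t)-w_l|\le Ct(h/D)^m$. If $m=k$, then $w_l(t)=w_l$.*

*(c) $\int x^\ell d(\mu_t-\mu_0)$ vanishes for $0\le\ell<2k-m$. For $\ell\ge2k-m$, its absolute value is at most $C^\ell th^mD^{\ell-m}$.*

*(d) For some $l_0$ and all $t$, $|x_{l_0}(t)-x_{l_0}(0)|\ge th/C$.*

*Proof.* Let $\lambda=h/D$ and $y_l=2(l-1)$. Introduce $2k-m$ unknowns $u_1,\dots,u_k$ and $v_{m+1},\dots,v_k$. Set
$$x_l(t)=h(y_l+tu_l)\ \ (l\le m),\qquad x_l(t)=D(y_l+t\lambda^mu_l),\ \ w_l(t)=w_l+t\lambda^mv_l\ \ (l>m).$$
Keep $w_2,\dots,w_m$ fixed, and conserve mass by setting $w_1(t)=w_1-t\lambda^m\sum_{l>m}v_l$.

Write the change in the $\ell$th moment of the first $m$ atoms as $th^\ell F_\ell$, and that of the others as $t\lambda^mD^\ell G_\ell$. Both $F_\ell$ and $G_\ell$ are polynomials in $(u,v,t,\lambda)$, and
$$\int x^\ell d(\mu_t-\mu_0)=tD^\ell(\lambda^\ell F_\ell+\lambda^mG_\ell). \tag{8}$$
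Impose the $2k-m$ equations
$$F_\ell+\lambda^{m-\ell}G_\ell=0\ \ (1\le\ell<m),\qquad F_m=1,\qquad\lambda^{\ell-m}F_\ell+G_\ell=0\ \ (m\le\ell<2k-m).$$
At $t=\lambda=0$ this system is linear and block triangular, with
$$F_\ell=\ell\sum_{l\le m}w_lu_ly_l^{\ell-1},\qquad G_\ell=\sum_{l>m}(v_ly_l^\ell+\ell w_lu_ly_l^{\ell-1}).$$
The first $m$ equations form an invertible Vandermonde system. Its solution has some $u_{l_0}\ne0$, because $F_m=1$. The second block is invertible by Hermite interpolation: the polynomials $x^mf(x)$ with $\deg f<2(k-m)$ take arbitrary values and first derivatives at the nonzero points $y_{m+1},\dots,y_k$.

The implicit function theorem gives a bounded continuous solution for $0\le t,\lambda\le\varepsilon$, with $|u_{l_0}|$ bounded below. After decreasing $\varepsilon$, properties (a), (b) and (d) follow. The mean value theorem gives $|F_\ell|,|G_\ell|\le C^\ell$ for $\ell\ge1$, so (8) gives (c). $\square$

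## B Proofs and Lemmas

### B.1 Proof of Lemma 4.4

*Proof.* We begin with the rows. Apply Lemma B.2 to the bipartite graph with biadjacency matrix $A$. Since $\|\mathbb EA-P\|\le\rho$, we get $\|A-P\|\lesssim\sqrt{N\rho}$ with probability $1-o(1)$. Setting two rows of $A$ to zero increases this norm by at most $\rho\sqrt{2N}$.

A best rank-$K^y$ approximation at most doubles the error, and its difference from $P$ has rank at most $2K^y$. Clipping does not increase Frobenius error. Hence $\|\tilde P^{ii'}-P\|_F^2\lesssim N\rho$ for all pairs. In particular, every row cluster contains a node $u$ with $\|\tilde P^{ii'}_{u\cdot}-P_{u\cdot}\|^2\lesssim\rho$.

Let $b=\kappa^3N\rho^2$, so that $b/\rho\to\infty$. If $g_i^y\ne g_{i'}^y$, then $\|P_{i\cdot}-P_{i'\cdot}\|^2\ge2b$. Taking such nodes $u,u'$ in the two clusters gives
$$\langle P_{i\cdot}-P_{i'\cdot},\tilde P^{ii'}_{u\cdot}-\tilde P^{ii'}_{u'\cdot}\rangle\ge b.$$
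So $\max_u|\langle P_{i\cdot}-P_{i'\cdot},\tilde P^{ii'}_{u\cdot}\rangle|$ is at least $b/2$ for different clusters. It is zero for equal clusters.

Rows $i$ and $i'$ of $A$ are independent of $\tilde P^{ii'}$. Conditionally, $\langle A_{i\cdot}-P_{i\cdot},\tilde P^{ii'}_{u\cdot}\rangle$ has independent summands bounded by $\rho$, variance at most $N\rho^3$, and mean at most $\rho^2$ in absolute value. By Bernstein's inequality, its absolute value is below $b/8$ except with probability $2e^{-cN\rho}$. A union bound over $(i,i',u)$ shows that (1) is correct with probability $1-o(1)$ when $C_0$ is large.

Now compute $\hat\psi$ with the true row clusters. Let $X$ be one of the $X_j^{(u)}$, with mean $a$. Then $\mathbb E\|X-a\|^2\le K^yN/n_0\le V^2$. Since $N\rho\ge1$, Bernstein's inequality also bounds every fixed moment of $\|X-a\|$ by a constant.

By independence, the $j$th summand of $\hat\psi_{o,p,\mathbf q}$ has second moment at most $\chi_o(a)(V^2+\|a-o\|^2)^J$. Only boundedly many lattice points lie within $3K+2V$ of $X$, so
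$$\sum_o\chi_o(a)(V^2+\|a-o\|^2)^J\lesssim\mathbb E(1+\|X-a\|)^{2J}\lesssim1.$$
The columns are independent. Therefore
$$\mathbb E\|\hat\psi-\psi(\mu)\|_\infty^2\le\sum_{o,p,\mathbf q}\mathrm{Var}(\hat\psi_{o,p,\mathbf q})\lesssim1/N.$$
Apply Markov's inequality at level $\alpha/2$ and intersect with the event of correct row recovery. $\square$

### B.2 Proof of Theorem 4.5

*Proof.* Work on the event of Lemma 4.4, and let $\nu$ be the fitted measure. Since $\mu$ is feasible, $\max_l|v_l-1|\le\eta$ and $\|\psi(\mu)-\psi(\nu)\|_\infty\lesssim N^{-1/2}$.

Join two of the $2K$ atoms of $\mu$ and $\nu$ when their distance is at most $1$. Let $G$ be a connected component, and let $o$ be a lattice point within $3K$ of all its atoms. Define
$$\phi(a)=\chi_o(a)\prod_{y\notin G}\frac{\|a-y\|^2}{1+\|y-o\|^2},\qquad\Psi(a)=1-\prod_{y\in G}\Big(1-\frac{\phi(a)}{\phi(y)}\Big),$$
where $y$ ranges over atoms. Chebyshev's inequality gives $\chi_o\ge3/4$ on $G$. Each other factor of $\phi$ is a quadratic in $a-o$ with bounded coefficients. It is bounded below on $G$, where $\|a-y\|>1$ and $\|a-o\|\le3K$. Thus $\phi\asymp1$ on $G$.

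The function $\Psi$ equals $1$ on $G$ and $0$ at all other atoms. Let $f$ be a polynomial in $a-o$ with bounded coefficients and degree at most $2k$. Then $f\Psi$ is a linear combination, with bounded coefficients, of the integrands defining $\psi$. Hence
$$\Big|\int_Gf\,d(\mu-\nu)\Big|\lesssim N^{-1/2}. \tag{9}$$

Taking $f=1$ shows that $G$ has equally many atoms of each measure, since otherwise the masses would differ by at least $1-2K\eta\ge1/2$.

Moreover, $G$ has at most $k$ atoms of either measure. If it had $k+1$, making those columns equal would change the block matrix by $O(s)$ and leave at most $K^y-1$ distinct columns. This contradicts Assumption 4.2, because $s/\rho\to0$.

There is a vector $e$ of norm $O(1)$ with $|\langle e,y-y'\rangle|\ge\|y-y'\|$ for all $y,y'\in G$. Indeed, by a union bound, a large constant multiple of a uniform random unit vector works with positive probability. The map $a\mapsto\langle e,a-o\rangle$ sends $G$ into a bounded interval and decreases no distance within $G$.

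Let $r_G$ be the optimal matching distance between the atoms of $\mu$ and $\nu$ in $G$. If $r_G>0$, Lemma A.1 and (9) give $\Phi(r_G\wedge1)\lesssim N^{-1/2}$. Since $\Phi(1)=1$ and $\Phi(r)/r$ is nondecreasing, $r_G\lesssim r_N$. Combining the matchings over all components and multiplying by $s$ proves the theorem. $\square$

### B.3 Proof of Theorem 4.6

Fix row clusters whose sizes differ by at most one, with $i$ in the first. For $x\in\mathbb R^k$, let $B(x)$ have the columns
$$\tfrac\rho2\mathbf 1+sx_le_1\quad(1\le l\le k),\qquad\tfrac\rho2\mathbf 1+\tfrac\rho4e_q\quad(2\le q\le K^y).$$
The inverse of $[\frac12\mathbf 1,\frac14e_2,\dots,\frac14e_{K^y}]$ has norm at most $8\sqrt K$. So $B(x)$ satisfies Assumption 4.2 whenever $s|x_1|\le\kappa\rho$ and $s\max_l|x_l|\le\rho/4$. Each of the last $K^y-1$ columns is at distance at least $\rho/4\ge\gamma s$ from every other column.

Take a family $\mu_t$ from Lemma A.2, and put $n=kN/K$. For $2\le l\le k$, obtain $n_l(t)$ by rounding $w_l(t)N/K$ toward $N/K$. Set $n_1(t)=n-\sum_{l\ge2}n_l(t)$. Each rounding error is at most $k$. If all $|w_l(t)-1|\le\eta/k$, these sizes satisfy Assumption 4.1.

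Fix a set $\mathcal J$ of $n$ nodes containing $j$. Divide the remaining nodes equally, in a fixed way, among the last $K^y-1$ column clusters. Label $\mathcal J$ uniformly at random with counts $n_l(t)$, subject to $g_j^z=l_0$. Let $\mathbb P_t$ be the resulting law of $A$ under $B(x(t))$. Under this mixture, $P_{ij}=\rho/2+sx_{l_0}(t)$ is deterministic.

**Lemma B.1.** *If $D$ is below a small constant, then*
$$\mathrm{TV}(\mathbb P_t,\mathbb P_0)\lesssim D+\sqrt N\,th^mD^{2(k-m)}+N^{-1/2}.$$

*Proof.* Fix a column in $\mathcal J$. Only its $n'\le N$ off-diagonal entries in the first row cluster depend on its label. Let $Q_x=\mathrm{Bernoulli}(\rho/2+sx)^{\otimes n'}$ and $L_x=dQ_x/dQ_0$. With $v=\frac\rho2(1-\frac\rho2)$,
$$\mathbb E_{Q_0}L_xL_{x'}=(1+s^2xx'/v)^{n'},\qquad n's^2/v\le4.$$
Expanding the power shows that every finitely supported signed measure $\sigma$ satisfies
$$\mathbb E_{Q_0}\Big(\int L_x\,d\sigma\Big)^2\le\sum_{\ell\ge0}\frac{4^\ell}{\ell!}\Big(\int x^\ell d\sigma\Big)^2. \tag{10}$$
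In particular, $\chi^2(Q_x\|Q_0)\le e^{4x^2}-1$, and $\|Q_x-Q_0\|_1\lesssim|x|$ for $|x|\le1$.

*Independent labels.* Let $\mathbb P'_t$ be the law obtained when all labels in $\mathcal J$ are drawn independently with probabilities $n_l(t)/n$. Since $|x_l(t)|\le1$, the moments of this mixing measure differ from those of $\mu_t/k$ by $O(1/N)$, uniformly in their order. Since $x_1(0)=0$, the mixture at $t=0$ dominates a constant multiple of $Q_0$.

By (10) and Lemma A.2(c), the $\chi^2$-divergence per column is therefore $O\big((th^mD^{2(k-m)})^2+N^{-2}\big)$. This also bounds the Kullback–Leibler divergence per column. Summing over columns and using Pinsker's inequality gives
$$\mathrm{TV}(\mathbb P'_t,\mathbb P'_0)\lesssim\sqrt N\,th^mD^{2(k-m)}+N^{-1/2}.$$

*Fixed counts.* The pointwise minimum of the laws $Q_{x_l(t)}$ has mass at least $1-\omega$, where $\omega=CD<1$. So $Q_{x_l(t)}=(1-\omega)Q^*+\omega Q_l^*$ for probability laws $Q^*$ and $Q_l^*$, with $Q^*$ independent of $l$. We may thus mark each column as active independently with probability $\omega$, and consult only the labels of active columns.

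Column $j$ is active with probability $\omega$. Suppose it is inactive and $a$ other columns are active. Under $\mathbb P_t$, their labels are sampled without replacement from an urn of $n-1$ balls. The proportions in this urn are within $1/(n-1)$ of $(n_l(t)/n)_l$ in total variation. By Lemma B.3, the active labels under $\mathbb P_t$ and $\mathbb P'_t$ are at distance at most $(2k+1)a/(n-1)$.

Averaging gives $\mathrm{TV}(\mathbb P_t,\mathbb P'_t)\le(2k+2)\omega$. The same holds at $t=0$, and the triangle inequality finishes the proof. $\square$

*Proof of Theorem 4.6.* We construct mixtures of models in $\mathcal M(\eta,\gamma)$, all within total variation $1/4$ of one such mixture $\mathbb P_0$. Their values of $P_{ij}$ will fill an interval $U$ of length at least $cR_N$.

Use Lemma A.2 with all $w_l=1$. Fix $D_0\le1$ so small that, for $D\le D_0$, Lemma B.1 applies and its first term contributes at most $1/8$. Evaluate $h,\tau_m,D_m$ at $r_N$, and let $m$ attain the minimum in (3).

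*Case 1: $h\le\varepsilon D_0$.* Here $h=r_N\vee\gamma$. For a small constant $c_1$, set
$$D=D_0\wedge(D_m/\varepsilon),\qquad0\le t\le c_1r_N/h.$$
Then $h\le\varepsilon D$, $D_0D_m\le D\le D_m/\varepsilon$, and $th^m\le c_1\tau_m$. Assumptions 4.2 and 4.3 follow from Lemma A.2(a).

If $m=k$, the weights do not move. If $m<k$, then $D_m<1$, since otherwise the $m$th term of (3) would be $\tau_m>\tau_k$. Hence $\tau_m\le\eta D_m^m$, and Lemma A.2(b) gives
$$|w_l(t)-1|\le Cc_1D_0^{-k}\eta\le\eta/k.$$
So Assumption 4.1 holds as well. Finally,
$$\sqrt N\,th^mD^{2(k-m)}\le c_1\varepsilon^{-2k}\sqrt N\,\Phi(r_N)=c_1\varepsilon^{-2k}.$$
For small $c_1$, Lemma B.1 gives $\mathrm{TV}(\mathbb P_t,\mathbb P_0)\le1/4$. By continuity and Lemma A.2(d), the values of $P_{ij}$ fill an interval of length at least $c_1R_N/C$.

*Case 2: $h>\varepsilon D_0$.* By (4), $r_N\lesssim N^{-1/2}$. Fix equal column clusters with $g_j^z=1$. Set $sx_l=2\kappa\rho(l-1)$ for $2\le l\le k$, and let $x_1$ range over $[-c_1N^{-1/2},0]$. These models belong to $\mathcal M(\eta,\gamma)$. Their $\chi^2$-divergence from the model with $x_1=0$ is at most $e^{4c_1^2}-1$. For small $c_1$, this is the required family.

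In both cases, coverage implies $\mathbb P_0(y\in I)\ge1/2$ for every $y\in U$. As in Pratt (1961), Fubini's theorem gives $\mathbb E_0|I|\ge|U|/2$. Since $\mathbb P_0$ is a mixture over the class, (i) follows.

If (ii) failed with a constant $c_2$, then $\bigcup_{q,l}[\tilde B_{ql}-c_2R_N,\tilde B_{ql}+c_2R_N]$ would have coverage $3/4$ and length at most $2K^2c_2R_N$. This contradicts (i) for small $c_2$. $\square$

### B.4 Proof of Corollary 4.7

*Proof.* For $\gamma=0$, the $m$th term of (3) is $r^m\wedge r^{2k-m}\eta^{-2(k-m)/m}$. Since $r^m\ge r^k$, and $r^k$ is the term for $m=k$,
$$\Phi(r)=\min_m r^{2k-m}\eta^{-2(k-m)/m}.$$
Solve $\Phi(r)=N^{-1/2}$, using $\frac{2(k-m)}{m(2k-m)}=\frac1m-\frac1{2k-m}$. The exponent for $m$ is smaller than that for $m+1$ exactly when
$$\frac{\beta}{m(m+1)}<\frac{1/2-\beta}{(2k-m)(2k-m-1)},$$
that is, when $\beta<\beta_m$. The numbers $\beta_m$ increase strictly with $m$. $\square$

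### B.5 Proof of Theorem 4.8

*Proof.* Constants may now also depend on $c'$ and $C'$.

*Lower bounds.* Choose distinct $w_1,\dots,w_k\in(c',C')$ with sum $k$, and give the remaining column clusters weight $1$. The matrix $H$ is a continuous function of $B/\rho$ and the cluster proportions.

At $B(0)$, the first $k$ columns of $H$ are $\sqrt{w_l}$ times a common nonzero vector. Every other pair of columns is linearly independent. So all columns of $H$ are distinct, and (5) holds with a fixed $\xi>0$ in a neighborhood of this configuration.

Apply Lemmas A.2 and B.1 with $m=1$, $D=N^{-1/(4k-2)}$, $h=\varepsilon D$ and $0\le t\le c_1$. For small $c_1$, these models stay in that neighborhood and belong to the class. They satisfy $\mathrm{TV}(\mathbb P_t,\mathbb P_0)\le1/4$, and $P_{ij}$ fills an interval of length at least $csD$. The end of Section B.3 now gives the lower bound in (i).

Next, keep the same cluster sizes and take $x=(0,c_1,0,\dots,0)$. Fix labels with $g_j^z=1$ and $g_{j'}^z=2$, and compare this model with the one in which these two labels are exchanged. By (10), the two laws are at total variation distance $O(c_1)$, which is at most $1/2$ for small $c_1$. Their column partitions differ, and their values of $P_{ij}$ differ by $c_1s$. The two-point testing bound gives (iii) and the lower bound in (ii).

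*Upper bounds.* Lemma 4.4 applies to this class. For (ii), average the off-diagonal entries of column $j$ over the recovered row cluster of $i$. With the true cluster, this average is unbiased and has variance $O(\rho/N)$.

For (i), the derivation of (9), the bound of $k$ atoms per measure in each component, and the projection in Section B.2 do not use $\eta$. All weights are at least $\kappa K$. So (9) with $f=1$ shows that each component contains atoms of both measures, say $n$ and $n'$ of them.

Let $r>0$ be the Hausdorff distance between the two projected sets. Form runs as in Step 1 of Lemma A.1. The run containing an atom that attains $r$ has no atom of the other measure. Its mass is therefore at least $\kappa K$ in absolute value. Apply Step 2 to the circle around this run, with $W$ the monic polynomial whose roots are the $n+n'$ atoms. Since $r=O(1)$,
$$N^{-1/2}\gtrsim r^{n+n'-1}\gtrsim r^{2k-1}.$$
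Thus $\mathcal L_{\rm set}(\hat B,B)\lesssim sN^{-1/(4k-2)}$. $\square$

### B.6 Auxiliary lemmas

**Lemma B.2** (Lei & Rinaldo, 2015, Theorem 5.2). *Let $W$ be the adjacency matrix of an undirected graph on $n$ nodes with independent edges, each of probability at most $d/n$, where $d\ge c_0\log n$. Then $\|W-\mathbb EW\|\le C(c_0)\sqrt d$ with probability at least $1-1/n$.*

**Lemma B.3** (Diaconis & Freedman, 1980, Theorem 4). *Draw $a$ balls from an urn containing $n$ balls of $k$ colors. The laws of the color sequence under sampling with and without replacement are at total variation distance at most $2ka/n$.*
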